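# The Price of Not Knowing an Upper Bound on the Optimal Base-Stock Level in Lost Sales Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

Algorithms that learn the best base-stock level $S^*$ of a lost sales system with lead time $\tau$ take an upper bound on $S^*$ as input, and their guarantees grow with that bound. We determine the cost of doing without it. Demands are i.i.d. with finite mean, the system starts empty, and the manager knows the horizon $T$ and a lower bound $\underline M>0$ on $S^*$. Fix $\tau$, the holding cost $h$ and the penalty $b$. Over all demand distributions with $\underline M\le S^*\le\rho\underline M$, the minimax expected regret per unit of $S^*$ has order $\sqrt{T\ln\rho}$ for $\rho$ between a constant and $e^T$. When $\ln\ln T\ll\ln\rho\ll T$, it is asymptotic to
$$\frac{b+h}{b+(\tau+1)h}\sqrt{2bh\,T\ln\rho}.$$
The lower bound holds even if demand is observed. The matching algorithms use only sales, do not know $\rho$, and need no ergodicity assumption.

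*Key words:* Base-Stock Policy; Censored Demand; Lost Sales; Regret Lower Bound; Parameter-Free Learning

*MSC Subject Classification:* Primary: 90B05; Secondary: 62C20, 68T05

---

## 1. Introduction

We consider a single product whose stock is reviewed once per period. An order arrives $\tau$ periods after it is placed. Each unit left over costs $h$, and each unit of unmet demand is lost and costs $b$. Demands are i.i.d. with an unknown distribution, and the manager sees only sales. Her *regret* is her expected cost over $T$ periods, less $T$ times the long-run average cost of the best base-stock level $S^*$.

Huh, Janakiraman, Muckstadt and Rusmevichientong [5] gave the first algorithm for this problem, with regret $O(T^{2/3})$. Its input includes an interval $[\underline M,\overline M]$ containing $S^*$, and its guarantee is proportional to the length of that interval. They leave the case of an unknown $\overline M$ as an open question. The question matters even when some bound is available, because a very cautious choice of $\overline M$ gives a very weak guarantee.

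One would like to replace $\overline M$ in the guarantee by $S^*$ itself. We show that this is impossible at any sublinear rate in $T$ that is uniform over demand distributions. An extra factor $\sqrt{\ln(S^*/\underline M)}$ is necessary and sufficient, and we find its exact leading constant for fixed $\tau,b,h$ over a wide range of $S^*/\underline M$.

### 1.1 Connections to the Literature

Base-stock policies are a natural benchmark because they are asymptotically optimal for large penalties [6] and their cost is convex in the base-stock level [8]. Zhang, Chao and Shi [13] improved the regret in [5] to $O(\sqrt T)$, with a constant exponential in $\tau$, and showed that this power of $T$ is optimal. Agrawal and Jia [1] obtained a high-probability bound of order $(\tau+1)\overline M\sqrt T$ up to logarithms, plus a term involving the time needed to deplete stock. Li et al. [9] obtain logarithmic regret under strong convexity and contraction assumptions, and Amiri et al. [2] treat nonstationary demand. All of these algorithms work in a bounded range that is given in advance.

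In online convex optimization, a factor of the form $\sqrt{\ln\rho}$ is the known price of an unknown domain. Streeter and McMahan [12] and Orabona and Pál [10] are basic references. Zhang, Cutkosky and Paschalidis [14] obtain the sharp constant for adversarial linear losses, and Carmon and Hinder [3] prove lower bounds for stochastic problems. Those algorithms move the decision freely and receive a gradient at once. In our problem, orders are delayed, stock cannot be discarded, and the objective is a steady-state cost.

Our first contribution is a lower bound for all policies, with an explicit constant. It uses a two-point change of measure of the kind found in [3].

Our second contribution is an algorithm with regret
$$O\Big((b+(\tau+1)h)\,S^*\big(\sqrt{T\ln(2S^*/\underline M)}+\tau\big)\Big),$$
where the hidden constant is absolute. Compared with [1], the bound has $S^*$ in place of $\overline M$, no logarithm of $T$, and no depletion term, although it holds in expectation. The proof replaces the ergodic analysis of [5] with a sample-path comparison.

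Our third contribution is an algorithm that attains the constant in the lower bound. It locates the scale of $S^*$ without using a base-stock policy, by means of a mixture supermartingale in the manner of Robbins [11]. To our knowledge, no exact minimax constant was previously known for learning in a lost sales system with positive lead time.

### 1.2 Organization

Section 2 gives the model and the main theorem. Section 3 expresses sales and costs through a covering problem. Section 4 proves the lower bound. Section 5 gives an algorithm of the optimal order, and Section 6 gives one with the optimal constant.

## 2. Problem Formulation and Main Result

Fix an integer $\tau\ge0$ and costs $b,h>0$. The demands $D_1,D_2,\dots$ are i.i.d. copies of a nonnegative random variable $D$ with distribution function $F$ and finite mean $\mu$. Atoms are allowed.

The system starts with no stock and no outstanding orders. In period $t$, the manager orders $Q_t\ge0$, and the order $Q_{t-\tau}$ arrives. The resulting on-hand inventory is $I_t$. She then observes the sales $\min\{D_t,I_t\}$. We call $t$ a *stockout* if $D_t\ge I_t$, an event that she can observe. A policy may be randomized and may depend on $T,\tau,b,h$.

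The expected cost of a period with on-hand inventory $y$ is
$$C(y)=hE[y-D]^++bE[D-y]^+ .$$
Let $\bar C(S)$ be the long-run average cost of the order-up-to-$S$ policy, and let $S^*=S^*(F)$ be its smallest minimizer. The regret is
$$\Lambda(T)=E\sum_{t=1}^TC(I_t)-T\,\bar C(S^*).$$
We choose the unit of stock so that $\underline M=1$, and define
$$\Phi(T,\rho)=\inf_{\text{policies}}\ \sup_{F:\ 1\le S^*(F)\le\rho}\ \frac{\Lambda(T)}{S^*(F)\sqrt T}.$$
Throughout the paper,
$$n=\tau+1,\quad \kappa=b+nh,\quad q=\frac h\kappa,\quad r=\frac b{b+h},\quad \sigma^2=r(1-r),\quad \omega=\frac{b+h}{\kappa},\quad \Gamma=\omega\sqrt{2bh}.$$

**Theorem 1** *Fix $\tau$, $b$ and $h$.*

*(a) There are positive constants $K_1,K_2,\rho_0$ such that $K_1\sqrt{\ln\rho}\le\Phi(T,\rho)\le K_2\sqrt{\ln\rho}$ whenever $\rho_0\le\rho\le e^T$.*

*(b) If $T\to\infty$ with $\ln\rho/\ln\ln T\to\infty$ and $\ln\rho/T\to0$, then $\Phi(T,\rho)/\sqrt{\ln\rho}\to\Gamma$.*

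*The upper bounds use policies that do not depend on $\rho$. The lower bounds also hold for policies that observe demand.*

Take $\rho=e^T$ in (a). For large $T$, every policy then has regret at least a constant times $S^*T$ on some distribution with $S^*\ge1$. Hence no policy guarantees $S^*\cdot o(T)$ uniformly.

We use two standard facts. *Hoeffding's lemma* [4] says that a centered variable $X$ confined to an interval of length $d$ satisfies $Ee^{\lambda X}\le e^{\lambda^2d^2/8}$. *Ville's inequality* says that a nonnegative supermartingale started at $w$ ever reaches $x$ with probability at most $w/x$. We write $\mathcal F_t=\sigma(D_1,\dots,D_t)$.

## 3. Long-Run Average Costs and Block Covers

This section relates the sales of an arbitrary policy to a covering problem that depends only on the demands. We then derive the properties of $S^*$ that the algorithms use.

### 3.1 A Covering Problem

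A *block* is a set of $n$ consecutive integers. For a finite interval $A$ of periods and a price $u\ge0$, let $V_u(A)$ be the minimum, over finite families of blocks, of
$$u\cdot(\text{number of blocks})+(\text{total demand in the uncovered periods of }A).$$
Blocks may extend beyond $A$. They can be taken disjoint, since the union of any family can be covered greedily from the left by at most as many disjoint blocks.

**Lemma 2** *There is a concave function $v$ with $0\le v(u)\le E\min\{D,u\}$ and*
$$|A|\,v(u)\le EV_u(A)\le|A|\,v(u)+u .$$
*For each $u>0$ there is a martingale $(Z^u_t)_{0\le t\le T}$, each of whose increments lies conditionally in an interval of length one, such that for all $0\le s\le t\le T$,*
$$\Big|\frac{V_u((s,t])-(t-s)v(u)}{u}-(Z^u_t-Z^u_s)\Big|\le3 .$$

*Proof.* Let $A$ and $A'$ be adjacent intervals. At most one block of a disjoint family meets both, so
$$V_u(A\cup A')\le V_u(A)+V_u(A')\le V_u(A\cup A')+u. \tag{1}$$
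Thus $EV_u((0,m])$ is subadditive in $m$, and becomes superadditive when $u$ is subtracted. Fekete's lemma gives the limit $v(u)=\lim_m EV_u((0,m])/m$ and the bounds on $EV_u(A)$. The case $|A|=1$ gives $v(u)\le E\min\{D,u\}$. Concavity holds because $V_u(A)$ is a minimum of affine functions of $u$.

Changing one demand changes $V_u$ by at most $u$, since one more block covers that period. So $Z^u_t=E[V_u((0,T])\mid\mathcal F_t]/u$ has the stated increments. By (1) and the bounds on $EV_u$,
$$\big|uZ^u_t-V_u((0,t])-(T-t)v(u)\big|\le u .$$
Subtract the same expression at time $s$ and apply (1) once more. □

We will also need the following count. Suppose each period is marked independently with probability $1-p$. A smallest cover of the marked periods is obtained by starting each block at the first uncovered mark. By the renewal theorem, its expected number of blocks per period tends to
$$\beta(p)=\frac{1}{n+p/(1-p)} ,$$
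where $\beta(1)=0$. The function $\beta$ is strictly decreasing, and $\beta(r)=q$.

### 3.2 Sales and Costs Under an Arbitrary Policy

Let $S_t$ be the inventory position after ordering in period $t$, and let $Y_t$ be the cumulative sales through period $t$. Both are zero for $t\le0$. Put $P_t=S_{t-\tau}$. The total delivered by period $t$ is $P_t+Y_{t-n}$, so, as in [8],
$$I_t=P_t-(Y_{t-1}-Y_{t-n}). \tag{2}$$
Hence sales in the block $(t-n,t]$ are at most $P_t$, with equality exactly when $t$ is a stockout.

Call a set of periods *separated* if any two of its elements differ by at least $n$. For an interval $A$, build the set $G(A)$ backward: take the last stockout in $A$, then the last stockout in $A$ at least $n$ periods earlier, and so on. This is a largest separated set of stockouts in $A$.

**Lemma 3**

*(i) If $P_t=y>0$ for all $t\in A$, then sales in $A$ lie between $V_y(A)-y$ and $V_y(A)$, and*
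$$|G(A)|\le\frac2y\big(V_y(A)-V_{y/2}(A)\big)+2 .$$

*(ii) The long-run average cost is $\bar C(u)=hu-\kappa v(u)+b\mu$. The long-run average on-hand inventory under the order-up-to-$u$ policy is $u-\tau v(u)$.*

*(iii) For every policy and every $u\ge0$, with $G=G((0,T])$,*
$$E\sum_{t=1}^TC(I_t)-T\bar C(u)\le\kappa\,E\Big[q\sum_{t=1}^T(P_t-u)-\sum_{g\in G}(P_g-u)+P_T\Big].$$

*Proof.* The blocks $(g-n,g]$ with $g\in G(A)$ are disjoint and cover every stockout in $A$. Let $U$ be the demand in the remaining periods of $A$, all of which is met. Then
$$\text{sales in }A=\sum_{g\in G(A)}P_g+U-e,\qquad V_u(A)\le u|G(A)|+U\quad\text{for all }u\ge0. \tag{3}$$
Here $e$ is the amount sold in the part of the earliest block that precedes $A$. It is zero if $A$ begins in period 1.

In (i) we have $0\le e\le y$, so (3) gives the lower bound on sales. The upper bound holds because at most $y$ is sold in the intersection of $A$ with any block. Consequently $y|G(A)|+U\le V_y(A)+y$. Subtracting the inequality $V_{y/2}(A)\le y|G(A)|/2+U$ completes (i).

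By (2), the stock left at the end of period $t$ is $P_t-(Y_t-Y_{t-n})$. The realized cost over $T$ periods is therefore
$$h\sum_{t=1}^TP_t-\kappa Y_T+b\sum_{t=1}^TD_t+h\sum_{i=1}^{\tau}(Y_T-Y_{T-i}), \tag{4}$$
and the last term lies in $[0,h\tau P_T]$. Under the order-up-to-$u$ policy, (i) gives $EY_T/T\to v(u)$. Together with (2) and (4), this proves (ii).

For (iii), equation (3) gives $Y_T\ge V_u((0,T])+\sum_{g\in G}(P_g-u)$. Insert this into (4), and use $EV_u((0,T])\ge Tv(u)$ and $h\tau\le\kappa$. □

In particular $\bar C$ is convex and tends to infinity, so $S^*$ exists.

### 3.3 Structure of the Optimal Base-Stock Level

Let $x^*=\inf\{x:F(x)\ge r\}$ be the one-period newsvendor quantile, and let $x_1=\max\{1,x^*\}$.

**Lemma 4**

*(i) $E\min\{D,S^*\}\ge qS^*$, and there is $\bar\imath\in[0,\omega S^*]$ with $\bar C(S^*)\ge C(\bar\imath)$.*

*(ii) $x^*\le S^*$.*

*(iii) There is $K_3\ge1$, depending only on $\tau$ and $r$, such that for $T\ge3$ the level $u^\circ=\min\{S^*,K_3x_1\ln T\}$ satisfies $T(\bar C(u^\circ)-\bar C(S^*))\le\kappa S^*$.*

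*Proof.* The inequality $\bar C(S^*)\le\bar C(0)$ says that $v(S^*)\ge qS^*$, and Lemma 2 gives the first claim. The average on-hand inventory $\bar\imath=S^*-\tau v(S^*)$ is then at most $(1-\tau q)S^*=\omega S^*$. Jensen's inequality gives $\bar C(S^*)\ge C(\bar\imath)$.

For (ii), let $u<u'<x^*$. An optimal family at price $u'$ covers every demand exceeding $u'$. Using this family at price $u$ gives
$$v(u')-v(u)\ge(u'-u)\,\beta(F(u'))>q(u'-u).$$
So $\bar C$ is strictly decreasing on $[0,x^*)$. Part (iii) is proved in Appendix A. □

Part (i) explains the factor $\omega$ in Theorem 1: on average, an optimal base-stock policy keeps at most a fraction $\omega$ of its stock on hand.

## 4. A Lower Bound

**Theorem 5** *For every $\eta>0$ there are $\rho_1$ and $c_1\in(0,1]$, depending on $\eta,\tau,b,h$, such that*
$$\Phi(T,\rho)\ge(1-\eta)\,\Gamma\sqrt{\ln\rho}\qquad\text{whenever }\rho\ge\rho_1\text{ and }\ln\rho\le c_1T .$$
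*This remains true for policies that observe demand.*

We use two distributions with nearly equal probabilities but very different optimal levels. Under the first, a policy can afford to stock heavily only with probability about $1/\rho$. This prevents it from doing so under the second.

*Proof.* It suffices to show that $\liminf\Phi(T,\rho)/\sqrt{\ln\rho}\ge\Gamma$ along every sequence with $\rho\to\infty$ and $\ln\rho/T\to0$. Fix $\delta\in(0,\omega)$ and put
$$R=\frac{\rho-1}{1+\delta},\qquad\varepsilon=(1-\delta)\,\sigma\sqrt{\frac{2\ln R}{T}},\qquad p_0=r+\frac1{\sqrt T},\qquad p_1=r-\varepsilon .$$
Under $\mathcal P_i$, demand equals $1/n$ with probability $p_i$ and $1/n+R$ otherwise.

*The optimal levels.* Let $p$ be either $p_0$ or $p_1$. For $u\le1$ we have $v(u)=u/n$, so $\bar C$ is strictly decreasing on $[0,1]$, and $\bar C(1)=C(1/n)$.

Now let $1\le u\le1+R$. A family of $N$ disjoint blocks that meet $A$ and leave $N'$ large demands uncovered costs
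$$|A|/n+(u-1)N+RN'+O(1).$$
Since $u-1\le R$, the minimum of $(u-1)N+RN'$ is attained by a smallest cover of the large demands. So $v(u)=1/n+(u-1)\beta(p)$, and
$$\bar C(u)=C(1/n)+(u-1)\,\frac{(b+h)(p-r)}{1+\tau(1-p)},\qquad 1\le u\le1+R. \tag{5}$$
Under $\mathcal P_0$, it follows that $S^*=1$.

Under $\mathcal P_1$, the function $C$ has slope $-(b+h)\varepsilon$ between the two demand values and slope $h$ above them. With base-stock level $\rho$, equation (2) gives $I_t\ge1/n+(1+\delta)R$ whenever $t>\tau$ and the previous $\tau$ demands were small. Therefore
$$\bar C(\rho)\ge C(1/n)-(b+h)\varepsilon R+p_1^\tau h\delta R .$$
Since $\varepsilon\to0$, this eventually exceeds $\bar C(1)$. By convexity, $1\le S^*\le\rho$ under $\mathcal P_1$.

*Heavy stocking is rare under $\mathcal P_0$.* Suppose that a policy has $\Lambda(T)\le\phi S^*\sqrt T$ under both laws. We may assume $0\le\phi\le2\Gamma\sqrt{\ln\rho}$. Under $\mathcal P_0$, convexity gives
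$$C(y)\ge\bar C(S^*)+\frac{b+h}{\sqrt T}\,(y-1/n).$$
Hence $E_0\sum_tI_t\le T(1+\phi/(b+h))$. By Markov's inequality, the event $\mathcal E=\{\sum_tI_t\ge\delta RT\}$ satisfies $\mathcal P_0(\mathcal E)=O(\sqrt{\ln R}/R)$.

*It is also rare under $\mathcal P_1$.* The log-likelihood ratio $X=\ln(d\mathcal P_1/d\mathcal P_0)$ of the $T$ demands is a sum of i.i.d. terms. Under $\mathcal P_1$ it has variance $O(\ln R)$ and mean
$$(1+o(1))\,\frac{T(p_0-p_1)^2}{2\sigma^2}=(1+o(1))(1-\delta)^2\ln R .$$
Using Chebyshev's inequality for the first term below, we obtain
$$\mathcal P_1(\mathcal E)\le\mathcal P_1\big(X>(1-\delta)\ln R\big)+R^{1-\delta}\,\mathcal P_0(\mathcal E)\longrightarrow0 .$$

*The regret under $\mathcal P_1$.* Here $C(y)\ge C(1/n)-(b+h)\varepsilon\min\{y,R\}$, and
$$E_1\sum_t\min\{I_t,R\}\le(\delta+o(1))RT .$$
Apply (5) at $u=1+R$, noting that $1/(1+\tau(1-p_1))\to\omega$. This gives
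$$\Lambda(T)\ge(b+h)\,\varepsilon RT\,(\omega-\delta-o(1)).$$
Since $S^*\le\rho$ and $(b+h)\sigma=\sqrt{bh}$,
$$\phi\ge\frac{1-\delta}{1+\delta}\,(\omega-\delta-o(1))\sqrt{2bh\ln\rho}.$$
Now let $\delta\to0$. □

The atoms in this example are inessential, so the bound also covers the continuous demands assumed in [5]. Add to each demand an independent variable uniform on $[0,\zeta]$. The likelihood ratio is unchanged, and $C$ and $\bar C$ change uniformly by $O(\zeta)$. For small $\zeta$, both optimal levels remain in $[1,\rho]$, and the first tends to 1 as $\zeta\to0$.

## 5. An Adaptive Algorithm Without an Upper Bound

### 5.1 Description of the Algorithm

The algorithm runs online gradient descent [15] below a cap. It doubles the cap when the accumulated gradient shows that the cap is too low. The gradient is built from flagged stockouts, and the flagging rule follows the sample-derivative recursion of [5, Theorem 1].

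**Algorithm CLIMB$(a)$**, for $a>0$.

- Flag period $t$ if it is a stockout and none of the previous $\tau$ periods is flagged. Put $z_t=1-q$ if $t$ is flagged, and $z_t=-q$ otherwise.
- Proceed in stages $j=1,2,\dots$, with caps $y_j=2^ja$. Let $\theta_m$ be the sum of $z_t$ over the first $m$ periods of the current stage.
- If $t$ is the $m$th period of stage $j$, order up to the target
$$s_t=y_j\min\big\{1,\,[1+\theta_{m-1}/\sqrt T]^+\big\}.$$
Order nothing if the inventory position already exceeds $s_t$.
- End stage $j$ after its $m$th period if $\theta_m>\ell_j(m)$, where
$$\ell_j(m)=12+4\big(\sqrt{T/j}+m\sqrt{j/T}\big).$$

In this section, $K$ denotes absolute constants and $\hat s=\max\{a,S^*\}$.

**Theorem 6** *Let $u\ge0$, and let $\bar x>0$ satisfy $E\min\{D,\bar x\}\ge q\bar x/2$. Under* CLIMB$(a)$,
$$E\sum_{t=1}^TC(I_t)-T\bar C(u)\le K\kappa\Big\{u\sqrt{T\ln(2\hat s/a)}+\hat s\,(1+\hat s/\bar x)\sqrt T+n\hat s\Big\}.$$
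*In particular, if $S^*\ge1$, then* CLIMB$(1)$ *has $\Lambda(T)\le K\kappa S^*\big(\sqrt{T\ln(2S^*)}+n\big)$.*

The second statement follows from the first with $u=\bar x=S^*$, a choice allowed by Lemma 4(i).

### 5.2 Preliminary Results

Let $J\le T$ be the stage that contains period $T$. The inventory position never exceeds the current cap. We first show that the cap rarely rises far above $S^*$.

**Lemma 7** *$E\,y_J^2\le32\hat s^2$ and $EJ\le K\ln(2\hat s/a)$.*

*Proof.* Consider a stage $j$ whose cap $y=y_j$ is at least $2S^*$, and number its periods from 1. We show that, given the past, the stage ends with probability at most $1/8$.

Suppose $\theta_m>\ell_j(m)$, and let $k<m$ be the last index with $\theta_k\le0$. The position equals $y$ in periods $k+2,\dots,m$. Hence $P_t=y$ on $A=(k+n,m]$. At most one period of $(k,k+n]$ is flagged, so $A$ is nonempty and
$$\theta_m\le1+|G(A)|-q|A| .$$
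Since $y/2\ge S^*$, we have $\bar C(y)\ge\bar C(y/2)$, that is, $2(v(y)-v(y/2))/y\le q$. Let $Z$ be the martingale $2Z^y-Z^{y/2}$, restarted at zero when the stage begins. Lemmas 2 and 3(i) give
$$\theta_m\le12+Z_m-Z_{k+n}.$$
It follows that $|Z_i|>2\sqrt{T/j}+2i\sqrt{j/T}$ for some $i\le m$.

The increments of $Z$ lie conditionally in intervals of length 3, so $\exp(\pm\lambda Z_i-9\lambda^2i/8)$ are supermartingales. Take $\lambda=\frac{16}{9}\sqrt{j/T}$. Ville's inequality bounds the probability of such an $i$ by $2e^{-32/9}<1/8$.

Let $j^*$ be the first index with $y_{j^*}\ge2S^*$. Then $y_{j^*}\le4\hat s$, and $\mathcal P(J\ge j^*+i)\le8^{-i}$ for all $i\ge0$. Both claims follow. □

Because stock cannot be discarded, the position may exceed the target. As in [7], we compare the excess $X_t=S_t-s_t\ge0$ with the workload of a queue.

**Lemma 8** *$E\sum_{t\le T}X_t\le K\hat s\,(1+\hat s/\bar x)\sqrt T$.*

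*Proof.* Let $\xi_i=\min\{D_i/\bar x,1\}$, so that $E\xi_i\ge q/2$, and let
$$H_t=\max_{0\le k<t}\ \sum_{i=t-k}^{t-1}(q/4-\xi_i).$$
We have $Ee^{q/4-\xi_i}\le e^{q/4}\big(1-(1-e^{-1})q/2\big)\le1$. Ville's inequality gives $\mathcal P(H_t>x)\le e^{-x}$, so $EH_t^2\le2$.

The target falls by at most $d=qy_J/\sqrt T$ per period. Suppose $X_t>0$, and let $t_0<t$ be the last period with zero excess. Nothing is ordered during $(t_0,t]$. In each period $i$ with $t_0+\tau\le i<t$, all stock is on hand and some is left over, so sales equal demand. With $k=[t-t_0-\tau]^+$, this gives
$$X_t\le d\tau+dk-\bar x\sum_{i=t-k}^{t-1}\xi_i .$$
If $\bar x\ge4d/q$, the right side is at most $d\tau+(4d/q)H_t$. Otherwise $X_t\le y_J\le4dy_J/(q\bar x)$. Since $q\tau\le1$, in both cases
$$X_t\le\frac{y_J}{\sqrt T}\Big(1+4H_t+\frac{4y_J}{\bar x}\Big).$$
Sum over $t$, and apply the Cauchy–Schwarz inequality and Lemma 7. □

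### 5.3 Proof of Theorem 6

Set $s_t=0$ for $t\le0$, and let $\Delta=\sum_{t=1}^T|s_t-s_{t-1}|$. Lemma 3(iii) involves the set $G$, which is known only at the end of the horizon. We first replace it by the flagged set.

The flagged periods $f_1<\dots<f_N$ are chosen greedily from the left, so they too form a largest separated set of stockouts. Thus $G=\{g_1<\dots<g_N\}$, with $f_i\le g_i$. Moreover $g_i<f_i+n$, since otherwise $f_1,\dots,f_i,g_i,\dots,g_N$ would be a larger separated set. The intervals $[f_i,g_i]$ are therefore disjoint, and
$$\sum_i|s_{g_i-\tau}-s_{f_i-\tau}|\le\Delta .$$
We also have $P_t=s_{t-\tau}+X_{t-\tau}$ and $\sum_t|s_t-s_{t-\tau}|\le\tau\Delta$. Since $|z_t|\le1$, it follows that
$$q\sum_t(P_t-u)-\sum_{g\in G}(P_g-u)\le\sum_tz_t(u-s_t)+n\Delta+q\sum_tX_t. \tag{6}$$

To bound $\Delta$, note that the jumps at the starts of stages total at most $2y_J$. Also $\sum_t|z_t|\le2T/n+1$, because flags are separated and $q\le1/n$. Hence
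$$n\Delta\le y_J(2\sqrt T+3n). \tag{7}$$

Now consider stage $j$, and let $m_j$ be its length. Put
$$\Psi(\theta)=y_j\int_0^\theta\min\{1,[1+x/\sqrt T]^+\}\,dx .$$
Then $\Psi\ge-y_j\sqrt T/2$, and in the $m$th period of the stage,
$$\Psi(\theta_m)-\Psi(\theta_{m-1})\le z_ts_t+\frac{y_j}{2\sqrt T}.$$
Summing shows that the stage contributes at most $u\theta_{m_j}+y_j\sqrt T$ to $\sum_tz_t(u-s_t)$. The stopping rule gives $\theta_{m_j}\le\ell_j(m_j)+1$. Since $\sum_jm_j=T$ and $J\le T$,
$$\sum_tz_t(u-s_t)\le u\big(13J+12\sqrt{JT}\big)+2y_J\sqrt T\le25u\sqrt{JT}+2y_J\sqrt T. \tag{8}$$
Insert (6)–(8) and $P_T\le y_J$ into Lemma 3(iii). Lemmas 7 and 8 complete the proof. □

## 6. An Adaptive Algorithm with the Optimal Constant

In the example of Section 4, a base-stock policy has a large quantity on hand in only a fraction $\omega$ of the periods, asymptotically. It learns little in the others. To attain $\Gamma$, we first use a policy that receives a delivery in every period. We call CLIMB only after the scale of $S^*$ has been found.

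### 6.1 Description of the Algorithm

Fix $\eta\in(0,1]$ and $T\ge16$, and set
$$\lambda_k=\min\{k/\sqrt T,\ \eta,\ 1-r\},\qquad L=\Big\lceil\frac{2\ln T}{\ln(1/r)}\Big\rceil,\qquad B=\frac{\sqrt{2/\eta}}{1-r}.$$
Let $\zeta_t=\mathbb I[D_t\ge I_t]-(1-r)$ and $\Theta_t=\sum_{s\le t}\zeta_s$. Define
$$W_t=\sum_{k\ge1}\frac{1}{k(k+1)}\exp\Big(\lambda_k\Theta_t-\frac{1+\eta}{2}\,\sigma^2\lambda_k^2\,t\Big).$$
Then $W_0=1$ and $W_t\le eW_{t-1}$.

**Algorithm SCOUT$(\eta)$**

- *Search.* In period $t$, order $Q_t=(\max_{s<t}W_s)^{1/(1+\eta)}$. Stop after the first period $t$ in which $-\sum_{s\le t}\zeta_sI_s\ge BQ_t\sqrt T$, or $L$ consecutive periods have passed without a stockout, or $t=T$. Call this period $\nu$, and put $a=Q_\nu$.
- *Clearance.* Order nothing until the system is empty.
- *Descent.* Run CLIMB$(a)$ with the remaining number of periods as its horizon.

In this section, $K$ denotes constants that depend only on $\eta,\tau,b,h$.

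**Theorem 9** *There is a constant $K_0$, depending only on $\tau,b,h$, such that for every $F$ with $S^*\ge1$,* SCOUT$(\eta)$ *satisfies*
$$\Lambda(T)\le(1+K_0\eta)\,\Gamma S^*\sqrt{T\ln S^*}+KS^*\big(\sqrt{T\ln\ln T}+\ln S^*\big).$$

### 6.2 Preliminary Results

Let $N_t-1$ be the number of consecutive periods without a stockout immediately before $t$. Orders are nondecreasing during the search. So for $t\le\nu$, with $Q_s=0$ for $s\le0$,
$$Q_{t-\tau}\le I_t\le N_tQ_t\le LQ_t. \tag{9}$$
Let $\bar x$ be the largest $x$ with $E\min\{D,x\}\ge qx/2$. By Lemma 4, $x_1\le S^*\le\bar x$. The next two lemmas show that $a$ is rarely much too large and rarely much too small.

**Lemma 10** *$Ea\le KS^*$ and $Ea^2\le KS^*\bar x$.*

*Proof.* If $I_t>x^*$, the conditional probability of a stockout is at most $1-r$. For $0\le\lambda\le\eta$, we then have
$$\ln E[e^{\lambda\zeta_t}\mid\mathcal F_{t-1}]\le\sigma^2(e^\lambda-1-\lambda)\le\frac{1+\eta}{2}\,\sigma^2\lambda^2 .$$
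Indeed, the left side is largest when that probability equals $1-r$, in which case $\zeta_t\le1$ is centered with variance $\sigma^2$.

Let $t_1$ be the first time that $W$ exceeds $x_1^{1+\eta}$. Up to time $t_1+\tau$, we have $W\le e^nx_1^{1+\eta}$. After that time $I_t>x_1$ by (9), so $W$ stopped at $\nu$ is a supermartingale. Ville's inequality gives
$$\mathcal P(a>x)\le e^n(x_1/x)^{1+\eta}, \tag{10}$$
and the first claim follows.

If $I_t>\bar x$, the conditional probability of a stockout is at most $q/2\le(1-r)/2$. For $0\le\lambda\le1-r$, Hoeffding's lemma then gives
$$E[e^{3\lambda\zeta_t}\mid\mathcal F_{t-1}]\le\exp\big(-3\lambda(1-r)/2+9\lambda^2/8\big)\le1 .$$
The ratio $W_t/W_{t-1}$ is at most an average of the $e^{\lambda_k\zeta_t}$ with $\mathcal F_{t-1}$-measurable weights. By Jensen's inequality, $W^3$ is a supermartingale in such periods. Repeating the argument for (10) from the first time that $W$ exceeds $\bar x^{1+\eta}$ gives, for $x\ge\bar x$,
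$$\mathcal P(a>x)\le e^{3n}(\bar x/x)^3\,\mathcal P(a>\bar x)\le e^{4n}(x_1/\bar x)(\bar x/x)^3 .$$
For $x\le\bar x$, inequality (10) implies $\mathcal P(a>x)\le e^nx_1/x$. Integrating $2x\,\mathcal P(a>x)$ gives $Ea^2\le Kx_1\bar x$. □

**Lemma 11** *$\mathcal P(\nu<T,\ La\le x^*)\le\eta+1/T$.*

*Proof.* Let $\chi_t=\mathbb I[t\le\nu,\ LQ_t\le x^*]$. This process is predictable and nonincreasing, and $\chi_\nu=1$ on the event in question. When $\chi_t=1$, we have $I_t\le x^*$, so a stockout has conditional probability at least $1-r$.

Hence the second stopping condition occurs in a period with $\chi_t=1$ with probability at most $Tr^L\le1/T$. For the same reason, $\mathcal P(\chi_t=1,N_t>k)\le r^k$, and so $E[\chi_tN_t^2]\le2/(1-r)^2$.

For the first stopping condition, consider the martingale
$$M_t=\sum_{s\le t}\chi_s\big(E[\zeta_s\mid\mathcal F_{s-1}]-\zeta_s\big)\frac{I_s}{Q_s}.$$
By (9), $EM_T^2\le T/(2(1-r)^2)$. If $\chi_t=1$, the conditional means in this sum are nonnegative, and summation by parts gives
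$$-\sum_{s\le t}\zeta_sI_s\le\sum_{s\le t}Q_s(M_s-M_{s-1})\le2Q_t\max_{s\le t}|M_s| .$$
By Kolmogorov's inequality, $\max_s|M_s|\ge B\sqrt T/2$ has probability at most $2/((1-r)B)^2=\eta$. □

### 6.3 Proofs of Theorems 9 and 1

*Proof of Theorem 9.* We bound the regret of the three phases in turn.

*Search.* The number $-(b+h)E[\zeta_t\mid\mathcal F_{t-1}]$ is a subgradient of $C$ at $I_t$. With $\bar\imath$ as in Lemma 4(i),
$$E\sum_{t\le\nu}\big(C(I_t)-\bar C(S^*)\big)\le E\sum_{t\le\nu}\big(C(I_t)-C(\bar\imath)\big)\le(b+h)\Big(\bar\imath\,E\Theta_\nu-E\sum_{t\le\nu}\zeta_tI_t\Big).$$
The stopping rule and (9) give $-\sum_{t\le\nu}\zeta_tI_t\le(B\sqrt T+L)a$. By Lemma 10, the expectation of this bound is at most $KS^*\sqrt T$.

Let $l=\ln S^*$. Since $W_\nu\le ea^{1+\eta}$, Lemma 10 and Jensen's inequality give $E\ln W_\nu\le(1+\eta)l+K$. Keeping only the $k$th term of $W_\nu$, we obtain
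$$E\Theta_\nu\le\frac{(1+\eta)l+K+\ln(k(k+1))}{\lambda_k}+\frac{1+\eta}{2}\,\sigma^2\lambda_kT .$$
Take $k=\max\{1,\lceil\sqrt{2l}/\sigma\rceil\}$, and use $\lambda_k\le k/\sqrt T$ and $1/\lambda_k\le\sqrt T/k+K$. This gives
$$E\Theta_\nu\le(1+\eta)\,\sigma\sqrt{2Tl}+K(\sqrt T+l).$$
As $0\le\bar\imath\le\omega S^*$, the regret of the search is at most
$$(1+\eta)\,\Gamma S^*\sqrt{Tl}+KS^*(\sqrt T+l). \tag{11}$$

*Clearance.* This phase starts with at most $(L+\tau)a$ units in the system. By Wald's identity for the demands truncated at $\bar x$, its conditional expected length is at most $KL(1+a/\bar x)$. The regret in each period is at most
$$C(I_t)-C(\bar\imath)\le h(L+\tau)a+bS^* .$$
By Lemma 10 and $S^*\le\bar x$, the regret of this phase is at most $KL^2S^*\le KS^*\sqrt T$.

*Descent.* Condition on the past, and apply Theorem 6 with the level $u=u^\circ$ of Lemma 4(iii). Replacing $\bar C(u^\circ)$ by $\bar C(S^*)$ adds at most $\kappa S^*$. By Lemma 10, the last two terms in Theorem 6 contribute at most $KS^*\sqrt T$ in expectation. The remaining term is an absolute constant times
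$$\kappa\,u^\circ\sqrt{T\ln(2\hat s/a)} .$$

Suppose first that $La>x^*$. Since $La\ge1$, we have $u^\circ\le K_3La\ln T$, and so
$$\ln(2\hat s/a)\le\ln(S^*/u^\circ)+\ln(2K_3L\ln T).$$
Because $u^\circ\sqrt{\ln(S^*/u^\circ)}\le S^*$, the term is at most $KS^*\sqrt{T\ln\ln T}$.

If instead $La\le x^*$, the term is at most $\kappa S^*\sqrt{T\ln(2S^*)}$, because $a\ge1$. By Lemma 11, the descent is reached in this case with probability at most $\eta+1/T$. Its contribution is therefore at most an absolute constant times $\eta\kappa S^*\sqrt{Tl}$, plus $KS^*(\sqrt T+l)$.

Adding these bounds to (11) proves the theorem. □

*Proof of Theorem 1.* The upper bound in (a) follows from Theorem 6. For the lower bound, note that $\Phi(T,\rho)$ is nondecreasing in $\rho$, and apply Theorem 5 with $\eta=1/2$ at $\rho^{c_1}$. For (b), Theorem 5 bounds the lower limit. Theorem 9 gives
$$\Phi(T,\rho)\le(1+K_0\eta)\,\Gamma\sqrt{\ln\rho}+K\big(\sqrt{\ln\ln T}+\ln\rho/\sqrt T\big).$$
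The last term is $o(\sqrt{\ln\rho})$ in the stated range, and $\eta$ is arbitrary. □

### 6.4 Remarks

The lower bound $\underline M$ can also be removed, at the cost of a logarithm of $T$. Run CLIMB$(1/T)$. If $S^*\ge1/T$, apply Theorem 6 with $u=\bar x=S^*$. Otherwise, replace Lemma 8 in its proof by the bound $X_t\le y_J$. For every demand distribution with finite mean, this gives
$$\Lambda(T)=O\Big(\kappa\big(S^*\sqrt{T\ln(2+TS^*)}+n(1+S^*)\big)\Big),$$
with an absolute constant. Agrawal and Jia [1] conjecture that a dependence on the time needed to deplete one unit of stock may be unavoidable. For expected regret from an empty system, this bound has no such dependence.

The proof of Theorem 5 never uses how the policy's on-hand levels are produced. It applies equally to a manager who observes demand, receives orders at once, and discards stock for free, provided the benchmark is unchanged. In the range of Theorem 1(b), these advantages do not improve the minimax regret to first order.

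## 7. Conclusion

We have answered the question in [5] about an unknown upper bound on the optimal base-stock level. For fixed $\tau,b,h$, accommodating optimal levels that range over a factor $\rho$ costs a factor of order $\sqrt{\ln\rho}$ in expected regret, for $\rho_0\le\rho\le e^T$. The leading constant is $\Gamma$ when $\ln\ln T\ll\ln\rho\ll T$.

Two points remain open. When $\ln\rho=O(\ln\ln T)$, we determine the order of the regret but not the constant. Also, the constant in the lower-order term of Theorem 9 grows exponentially with $\tau$, unlike that of Theorem 6, so the exact constant is established only for a fixed lead time.

## Appendix A. Proof of Lemma 4(iii)

Call a period *large* if its demand exceeds $x_1$. This has probability at most $1-r$. Divide the large periods of an interval $A$ into *clusters*, by splitting at every run of $n$ periods that are not large. No block contains large periods from two clusters. The *span* of a cluster is the length of the shortest interval containing it.

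Let $u=(2n+w)x_1$ with $w\ge1$, and take an optimal disjoint family for $V_u(A)$. Every block contains a large period, since otherwise removing it would save at least $u-nx_1>0$. So each block belongs to exactly one cluster.

Consider a cluster of span less than $w$. It has no more blocks than the minimum needed to cover its large periods. Otherwise, replacing its blocks by a minimum cover would save at least $u$. The replacement would uncover fewer than $w+2n$ periods, none of them large, at a cost below $u$.

Any other cluster has at most as many blocks as large periods. If a period belongs to a cluster of span at least $w$, then on one of its two sides, each of the next $\lfloor(w-1)/(2n)\rfloor$ disjoint runs of $n$ periods contains a large period. This has probability at most
$$2(1-r^n)^{\lfloor(w-1)/(2n)\rfloor}.$$
Choose $K_3$ so that this is at most $1/T$ when $u=K_3x_1\ln T$. As $|A|\to\infty$, the expected number of blocks per period is then at most $\beta(r)+1/T+o(1)$, where $\beta(r)=q$.

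Using the same family at a price $u'\ge u$ gives $v(u')\le v(u)+(u'-u)(q+1/T)$. By Lemma 3(ii),
$$\bar C(u)-\bar C(u')\le\kappa u'/T .$$
If $S^*\ge u$, take $u'=S^*$. If $S^*<u$, then $u^\circ=S^*$ and there is nothing to prove. □
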